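# Inner Parallel Sets of Motzkin Decomposable Sets and Duality for Reverse Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all closed convex cones $V\subset\mathbb R^n$ for which the nonempty Euclidean inner parallel sets of $U+V$ are sums of a compact convex set and a cone, for every compact convex $U$. If $V$ is pointed, solid and semialgebraic and $n\ge2$, this happens exactly when $V$ is the sum of a polyhedral cone and a cone generated by a compact convex family of unit balls avoiding the origin. As a consequence, we characterize the convex bodies on which every Lipschitz semiconvex function has a Lipschitz convex envelope. The question comes from a step in a nonlinear Lagrange duality theorem for reverse convex constraints. That step fails in $\mathbb R^3$. For excluded sets with a solid recession cone, and with the hypotheses imposed on uniform neighborhoods, we give the exact condition under which the duality theorem holds.

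**Key words:** Convex envelope, inner parallel set, Motzkin decomposition, reverse convex constraint, zero duality gap

## 1. Introduction

A set $C\subset\mathbb R^n$ is Motzkin decomposable if $C=U+V$, where $U$ is a nonempty compact convex set and $V$ is a closed convex cone. Such sets allow some optimization problems on unbounded regions to be reduced to compact ones. Their characterizations, approximation and behavior under addition have been studied in [4, 5, 6, 13]. In [12] it is shown that they have the Frank–Wolfe property exactly when $V$ is polyhedral. Wang, Yang and Yang [15, Corollary 3.2] used these sets to obtain a zero duality gap for a constraint $\psi(x)\le0$, where $\psi$ is concave and $\{\psi\ge0\}=U+V$. Equation (7) of their proof asserts that, for small $\rho>0$, the points at distance at least $\rho$ from the feasible set again form a Motzkin decomposable set. This set is an inner parallel set of $U+V$. For which cones $V$ is the assertion true?

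The question is related to the boundary regularity of convex envelopes. Laraki [11] proved that convexification preserves Lipschitz continuity uniformly, over all Lipschitz functions, exactly on polytopes. On uniformly convex domains, smooth data can be treated by the classical barriers associated with the bounded slope condition (see [7], and [3] for higher regularity). Envelopes which are not Lipschitz are known on the domain $x^4+y^4\le1$ [2, Example 5.5] and on sets of quantum states [9]. We know of no earlier necessary and sufficient condition on the domain for semiconvex data, and of no earlier treatment of the question above.

This paper answers the question for every closed convex cone (Theorem 3.1). For pointed solid cones whose polar has finitely many facets, the answer becomes a representation of the cone as a polyhedral cone plus a round cone (Theorem 4.1). The corresponding characterization for convex envelopes is Corollary 4.1. Section 5 returns to the duality theorem. Finally, the results are applied to some standard cones: the assertion holds for second-order cones, but fails for semidefinite cones of order at least three and for $p$-order cones with $1<p<2$ in dimension at least three.

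## 2. Inner Parallel Sets and Polar Cones

We use standard facts of convex analysis from [14]. Let $B$ be the closed Euclidean unit ball, $h_A$ the support function of a set $A$, and $\pi_A$ the metric projection onto a closed convex set $A$. A closed convex cone is *solid* if it has interior points, *pointed* if it contains no line, and *proper* if it is both. A *facet* is a face of codimension one. The inner parallel sets of $C$ are
$$C_\rho=\{x\mid x+\rho B\subset C\},\qquad \rho>0.$$

DEFINITION 2.1. A closed convex cone $V$ is *erosion stable* if $(U+V)_\rho$ is empty or Motzkin decomposable for every nonempty compact convex $U$ and every $\rho>0$.

Let $T=V\cap(-V)$. Every set $U+V$ and its inner parallel sets are cylinders over their sections with $T^\perp$. Hence $V$ is erosion stable if and only if $V\cap T^\perp$ is erosion stable in $T^\perp$. In Sections 2–4 we therefore assume that $V$ is pointed.

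Let $K=V^\circ=\{u\mid\langle u,v\rangle\le0,\ \forall v\in V\}$. For a face $F$ of $K$, put $N_F=V\cap F^\perp$. For every $z\in\operatorname{ri}F$ we have $N_F=V\cap z^\perp$, which is the normal cone of $K$ at $z$. We consider two conditions.

$(E_1)$ There is $R>0$ such that, for every unit vector $p$ on an extreme ray of $K$, some $y\in RB$ satisfies $y+B\subset V$ and $\langle y,p\rangle=-1$.

$(E_2)$ There is $c\in(0,1]$ such that, for every face $F\ne K$ with $\dim F\ge2$, some unit vector $v_F$ satisfies $v_F+c(B\cap F^\perp)\subset N_F$.

Thus $(E_1)$ asks for inscribed unit balls, with bounded centers, tangent to the hyperplanes $p^\perp$. Condition $(E_2)$ asks that the normal cones of the higher-dimensional faces be uniformly wide.

The first lemma is essentially known (cf. [5, 6]).

LEMMA 2.1. *Let $D$ be a nonempty closed convex set with recession cone $V$. The following are equivalent:*

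(a) *$D$ is Motzkin decomposable;*

(b) *there is $R$ such that every $u\in K$ attains its maximum over $D$ at a point of $RB$;*

(c) *$h_D$ is finite and Lipschitz on $K$.*

*Proof.* Clearly (a) implies (b), and (b) implies (c). Under (b), the closed convex sets $D$ and $(D\cap RB)+V$ have the same support function, which gives (a). Under (c), the subgradients of $h_D$ at interior points of $K$ are uniformly bounded maximizers. Taking limits gives (b). □

For a continuous positively homogeneous function $f$ and a face $F$ of $K$, put
$$D_F=\{x\mid\langle x,u\rangle\le f(u),\ \forall u\in F\},\qquad D=D_K. \tag{1}$$
If $D\neq\emptyset$, its recession cone is $V$. For $f=h_U-\rho|\cdot|$ we have $D=(U+V)_\rho$.

LEMMA 2.2. *If $D$ has interior points, then $h_D=h_{D_F}$ on each face $F$. In particular, $h_D=f$ on the extreme rays of $K$.*

*Proof.* After subtracting a linear function, $f\ge\epsilon|\cdot|$ on $K$ for some $\epsilon>0$. The convex hull of $(0,1)$ and the points $(u,f(u))$, $u\in K$, $|u|=1$, is compact and avoids the origin. It therefore generates a closed cone, which is the epigraph of
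$$g(u)=\min\Big\{\sum f(u_i)\ \Big|\ u=\sum u_i,\ u_i\in K\Big\}.$$
The linear minorants of this closed sublinear function are the elements of $D$, so $g=h_D$. If $u\in F$, then all $u_i\in F$, and so $g(u)\ge h_{D_F}(u)$. The reverse inequality follows from $D\subset D_F$. □

LEMMA 2.3. *Let $c>0$ and let $N$ be a pointed closed convex cone in a nonzero subspace $H\subset\mathbb R^n$.*

(a) *Only finitely many facets of $N$ contain a ball of their own dimension with radius $c$ and center of norm one.*

(b) *If $N$ contains no ball of $H$ with radius $c$ and center of norm one, then some unit vector $e\in H$ satisfies $|\langle e,v\rangle|\le2nc|v|$ for all $v\in N$.*

*Proof.* In (a), the relative interiors of the balls are disjoint subsets of the relative boundary of $N\cap(1+c)B$, which has finite surface area.

If the conclusion of (b) fails, then $N\cap B$ has width at least $2nc$ in every direction of $H$. By John's theorem [10], it contains an ellipsoid whose concentric $n$-fold dilate covers it. Hence it contains a ball of $H$ of radius $c$. The center is nonzero because $N$ is pointed, and rescaling gives a contradiction. □

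## 3. The Decomposition Theorem

THEOREM 3.1. *Let $V\subset\mathbb R^n$ be a pointed closed convex cone.*

(a) *If $V$ is solid, it is erosion stable if and only if $(E_1)$ and $(E_2)$ hold.*

(b) *If $V$ is not solid, it is erosion stable if and only if it is polyhedral.*

*Moreover, if $V$ is not erosion stable, there is a compact convex $U$ such that $(U+V)_\rho$ is nonempty and not Motzkin decomposable for every $\rho=1,\frac12,\frac13,\dots$.*

The last statement shows that restricting the question to small $\rho$ does not change the answer. We begin with the necessity of $(E_2)$.

PROPOSITION 3.1. *If $(E_2)$ fails, there is a set $U$ as in the last statement of Theorem 3.1.*

*Proof.* By Lemma 2.3(b), there are faces $F_k\ne K$ with $\dim F_k\ge2$, not necessarily distinct, and unit vectors $e_k\in F_k^\perp$ such that
$$|\langle e_k,v\rangle|\le4^{-k}|v|,\qquad\forall v\in N_{F_k},\quad k=1,2,\dots. \tag{2}$$
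Choose unit vectors $z_k\in\operatorname{ri}F_k$ spanning distinct lines. Passing to a subsequence preserves (2), so we may assume that these lines converge to a line different from each of them. Let $\Pi_k$ be the orthogonal projection onto $z_k^\perp$, and put
$$\beta_k=2^{-k},\qquad \tau_k=\beta_k\inf_{j\ne k}|\Pi_kz_j|>0.$$
Define a convex body $W$, with $B\subset W\subset 3B$, by
$$h_W(u)=|u|+2\sum_k\beta_k|\Pi_ku|. \tag{3}$$
Let $a_k$ be a subgradient at $z_k$ of the sublinear function $h_W-2\beta_k|\Pi_k\cdot|$. Then $|a_k|\le3$ and
$$h_W(z_k)=\langle a_k,z_k\rangle,\qquad h_W(u)\ge\langle a_k,u\rangle+2\beta_k|\Pi_ku|,\quad\forall u. \tag{4}$$

Put $A_k=a_k+\tau_kz_k+B+[-\beta_k,\beta_k]e_k$. Since $e_j\perp z_j$, for $j\ne k$ we obtain from (4)
$$h_{A_j}(z_k)\le\langle a_j,z_k\rangle+\tau_j+1+\beta_j|\Pi_jz_k|\le h_W(z_k)+1.$$
Hence the compact set $Z_k=\operatorname{cl}\big((W+B)\cup\bigcup_{j\ne k}A_j\big)$ satisfies $h_{Z_k}(z_k)=h_W(z_k)+1$.

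Let $\{\rho_k\}$ run through $1,\frac12,\frac13,\dots$, taking each value infinitely often, and put $m_k=a_k+(\tau_k+1-\rho_k)z_k$. The inequality
$$h_{Z_k}(p)<\langle m_k,p\rangle+\rho_k \tag{5}$$
holds at $p=z_k$. Since $\dim F_k\geq 2$, it holds at two distinct unit vectors $p_k^+,p_k^-\in\operatorname{ri}F_k$. Choose a continuous function $b_k$ from the unit sphere to $[-\beta_k,\beta_k]$ with $b_k(p_k^\pm)=\pm\beta_k$. Define
$$U_k=\{m_k+\rho_ks+b_k(s)e_k\mid |s|=1\}\subset A_k,\qquad U=\operatorname{cl\,conv}\Big((W+B)\cup\bigcup_kU_k\Big).$$
We have $U_k\subset U\subset\operatorname{conv}(U_k\cup Z_k)$. By (5) and $e_k\perp p_k^\pm$, the only maximizer of $\langle p_k^\pm,\cdot\rangle$ on $U$ is $m_k+\rho_kp_k^\pm\pm\beta_ke_k$. Its maximizers on $U+V$ therefore form the set
$$m_k+\rho_kp_k^\pm\pm\beta_ke_k+N_{F_k}. \tag{6}$$

Fix $\rho=1/i$, and take $f=h_U-\rho|\cdot|$ in (1). Then $D=(U+V)_\rho$ contains $W$, so Lemma 2.2 applies. Suppose that $D$ is Motzkin decomposable, and let $R$ be as in Lemma 2.1(b).

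Consider any $k$ with $\rho_k=\rho$. For $u\in F_k$ we have $h_U(u)\ge h_{U_k}(u)=\langle m_k,u\rangle+\rho|u|$. Thus $m_k\in D_{F_k}$. Let $x_k\in D\cap RB$ maximize $\langle p_k^++p_k^-,\cdot\rangle$ on $D$. By Lemma 2.2 and (6),
$$\langle x_k,p_k^++p_k^-\rangle\ge\langle m_k,p_k^++p_k^-\rangle,\qquad \langle x_k,p_k^\pm\rangle\le f(p_k^\pm)=\langle m_k,p_k^\pm\rangle.$$
So equality holds throughout, and the point $x_k+\rho p_k^\pm\in U+V$ belongs to the set (6). This means that
$$v_k^\pm=x_k-m_k\mp\beta_ke_k\in N_{F_k}.$$
Since $|v_k^\pm|\le R+5$, inequality (2) yields
$$2\cdot2^{-k}=\langle e_k,v_k^--v_k^+\rangle\le2\cdot4^{-k}(R+5).$$
This is impossible for large $k$. □

We turn to sufficiency. Suppose that $V$ is proper and satisfies $(E_1)$ and $(E_2)$. With $R$ from $(E_1)$, put
$$Y=V_1\cap RB,\qquad q(u)=h_Y(u)+|u|,\qquad\Omega=\{u\in K\mid q(u)<0\}. \tag{7}$$
The function $q$ plays the role of the classical barrier. We have $q\le0$ on $K$ and $q=0$ on its extreme rays. If $u=u_1+u_2$ with linearly independent $u_1,u_2\in K$, then $q(u)<q(u_1)+q(u_2)\le0$. Hence $\Omega$ consists exactly of the points whose smallest face has dimension at least two.

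For a face $F$ as in $(E_2)$, let $\ell_F(u)=-\langle v_F,u\rangle$. Then
$$c\operatorname{dist}(u,\operatorname{span}F)\le\ell_F(u)\le\operatorname{dist}(u,\operatorname{span}F),\qquad\forall u\in K. \tag{8}$$

LEMMA 3.1. *Let $V$ be proper and satisfy $(E_1)$ and $(E_2)$. Every $z\in\Omega$ is the center of an open ball which meets only finitely many faces of $K$, all of which contain $z$.*

*Proof.* Write $O_r$ for the open ball of radius $r$ about $z$. We show by induction on $j$ that some such ball meets only finitely many faces of dimension at most $j$. For $j=1$, a ball contained in $\{q<0\}$ meets none.

Let $2\le j<n$, and let $O_{2r}\subset\{q<0\}$ meet only finitely many faces of dimension less than $j$. We divide the $j$-dimensional faces $E$ which meet $O_r$ into two classes.

Suppose first that the relative boundary of $E$ misses $O_{2r}$. Then $\operatorname{ri}E\cap O_{2r}$ contains an open $j$-dimensional ball of radius $r$. By $(E_2)$, the volume of
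$$(\operatorname{ri}E\cap O_{2r})+(N_E\cap2B)$$
has a positive lower bound independent of $E$. These sets lie in a fixed ball. They are disjoint, since $\pi_K$ maps each into the corresponding $\operatorname{ri}E$. So the first class is finite.

Otherwise the relative boundary of $E$ meets $O_{2r}$ in a set of positive $(j-1)$-dimensional measure. This set is covered by faces of $E$ from our finite list, so one of them, $H$, has dimension $j-1$. As $H$ meets $\Omega$, we have $\dim H\ge2$. By $(E_2)$, the face $N_E$ of $N_H$ is a facet, and it determines $E=K\cap N_E^\perp$. Lemma 2.3(a) leaves finitely many $E$ for each $H$. So the second class is finite.

This completes the induction. Since faces are closed, we can shrink the ball to exclude those which do not contain $z$. □

LEMMA 3.2. *Let $V$ be proper and satisfy $(E_1)$ and $(E_2)$. Let $F\ne K$ be a face with $\dim F\ge2$. If $w\in K$ and $\pi_F(w)\in\Omega$, then*
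$$\operatorname{dist}(w,F)\le c^{-n}\ell_F(w).$$

*Proof.* Let $z=\pi_F(w)$ and let $E\subset F$ be the face with $z\in\operatorname{ri}E$. Then $\dim E\ge2$ and $w-z\perp E$, so $|w-z|=\operatorname{dist}(w,\operatorname{span}E)$. We prove that $|w-z|\le c^{-i-1}\ell_F(w)$ by induction on $i=\dim F-\dim E$. For $i=0$ this is (8).

Let $i>0$, and let $O$ be the ball about $z$ given by Lemma 3.1. Replacing $w$ by $z+t(w-z)$, $0<t\leq1$, preserves its projection and multiplies both sides of the inequality by $t$. So we may assume that $w\in O$. Choose $w'\in O\cap\operatorname{ri}F$ and put
$$w_s=(1-s)w+sw',\qquad z_s=\pi_F(w_s),\qquad0\le s\le1.$$
Since $\pi_F$ is nonexpansive, $z_s\in O$. Thus the smallest face containing $z_s$ contains $z$, and hence contains $E$.

Let $\sigma$ be the largest $s$ with $z_s\in E$. Then $\sigma<1$. For $s>\sigma$, the smallest face containing $z_s$ is strictly larger than $E$, so the induction hypothesis gives
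$$|w_s-z_s|\le c^{-i}\ell_F(w_s)=c^{-i}(1-s)\ell_F(w).$$
By continuity this holds at $s=\sigma$. On the other hand, (8) for $E$ gives
$$c(1-\sigma)|w-z|\le(1-\sigma)\ell_E(w)\le\ell_E(w_\sigma)\le|w_\sigma-z_\sigma|.$$
Combining the two inequalities completes the induction. □

The next lemma passes from the constraints on one face to all the constraints, with a bound independent of the face.

LEMMA 3.3. *Let $V$ be polyhedral, or let it be proper and satisfy $(E_1)$ and $(E_2)$. Let $f=h_U-|\cdot|$. For every $r>0$ there is $r'>0$ with the following property. If $F\ne K$ is a nonzero face, $u_0\in\operatorname{ri}F$, and $x\in D_F\cap rB$ maximizes $\langle u_0,\cdot\rangle$ on $D_F$, then some $x'\in D\cap r'B$ satisfies $\langle x',u_0\rangle=\langle x,u_0\rangle$.*

*Proof.* Put $g=f-\langle x,\cdot\rangle$, so that $g\ge0$ on $F$. If $v_F\in N_F$ is a unit vector and
$$g(w)+\mu\ell_F(w)\ge0,\qquad\forall w\in K, \tag{9}$$
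then $x'=x+\mu v_F$ lies in $D$ and has the required value. It suffices to obtain (9) with $\mu$ depending only on $U$, $V$ and $r$.

If $V$ is polyhedral, choose a unit vector $v_F$ exposing each $F$. Hoffman's error bound [8] gives $\operatorname{dist}(w,F)\le\kappa\ell_F(w)$ on $K$, with one constant $\kappa$ for the finitely many faces. Since the Lipschitz constant of $g$ is bounded in terms of $U$ and $r$, (9) follows.

Now let $V$ be proper and satisfy $(E_1)$ and $(E_2)$. Since $U+Y\subset D\subset D_F$, we have
$$g(u_0)+q(u_0)=h_{U+Y}(u_0)-\langle x,u_0\rangle\le0. \tag{10}$$
If $F$ is a ray, then $q(u_0)=0$ and equality holds in (10). In this case we take $x'$ directly as a maximizer of $\langle u_0,\cdot\rangle$ on $U+Y$.

Let $\dim F\ge2$. The function
$$G=g+2q=h_U+2h_Y+|\cdot|-\langle x,\cdot\rangle$$
is convex. It satisfies $G\le g$ on $K$, and $G(u_0)\le q(u_0)<0$ by (10). Let $\Lambda$ be a Lipschitz constant for both $g$ and $G$, depending only on $U$, $Y$ and $r$. Put $\mu=\Lambda c^{-n}$.

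Suppose that (9) fails at $w\in K$. Choose $\eta>0$ such that $G+\mu\ell_F\le-\eta$ at both $w$ and $u_0$, and put
$$Z=\{u\in F\mid G(u)\le-\eta\}.$$
This set is nonempty, closed and convex. Since $2q=G-g<0$ on $Z$, we have $Z\subset\Omega$.

Let $z=\pi_Z(w)$ and $w_t=z+t(w-z)$. For small $t>0$, the point $\pi_F(w_t)$ is close to $z$ and so lies in $\Omega$. Lemma 3.2 and the convexity of $G+\mu\ell_F$ give
$$G(\pi_F(w_t))\le G(w_t)+\mu\ell_F(w_t)\le-\eta.$$
Thus $\pi_F(w_t)\in Z$. It follows that
$$t|w-z|=\operatorname{dist}(w_t,Z)\le\operatorname{dist}(w_t,F)\le c^{-n}t\,\ell_F(w).$$
Hence $g(w)\ge g(z)-\Lambda|w-z|\ge-\mu\ell_F(w)$, a contradiction. □

*Proof of Theorem 3.1. Sufficiency.* Let $V$ be as in Lemma 3.3, and let $D=(U+V)_\rho\neq\emptyset$. By scaling and translation we may assume that $\rho=1$ and $0\in D$. Take $r_0>0$ with $U\subset r_0B$.

We prove by induction on $j$ that there is $R_j$ with the following property: for every face $F$ with $\dim F\le j$ and every $u\in\operatorname{ri}F$, some $x'\in D\cap R_jB$ satisfies $\langle x',u\rangle=h_{D_F}(u)$. For $j=0$ take $R_0=0$.

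Let $\dim F=j\ge1$. The domain of $h_{D_F}$ is $F$, so this function has a subgradient at $u$. That is, $\langle u,\cdot\rangle$ has a maximizer $x$ on $D_F$. By orthogonal projection we may take $x\in\operatorname{span}F$.

If $x\in F$, then $|x|^2\le f(x)\le r_0|x|$. Otherwise there is $t>0$ such that $u'=u+tx$ lies in the relative interior of a face $E\subset F$ of smaller dimension. Let $x''\in D\cap R_{j-1}B$ be given by the induction hypothesis for $u'$. Since $x\in D_E$ and $x''\in D_F$,
$$\langle x'',u'\rangle\ge\langle x,u'\rangle,\qquad\langle x'',u\rangle\le\langle x,u\rangle.$$
Subtraction gives $|x|^2\le\langle x'',x\rangle$.

In both cases $|x|\le\max\{r_0,R_{j-1}\}$. We take $x'=x$ if $F=K$, and use Lemma 3.3 otherwise. This completes the induction. As $D\subset D_F$, the point $x'$ maximizes $\langle u,\cdot\rangle$ on $D$. Lemma 2.1 now shows that $D$ is Motzkin decomposable.

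*Necessity.* By Proposition 3.1, we need only consider cones satisfying $(E_2)$.

Let $V$ be solid. If $V_1$ is Motzkin decomposable, then Lemmas 2.1 and 2.2, with $f=-|\cdot|$, give $(E_1)$. So if $(E_1)$ fails, none of the sets $V_\rho=\rho V_1$ is Motzkin decomposable, and $U=\{0\}$ serves in the last statement.

Let $V$ not be solid. We show that $(E_2)$ forces $V$ to be polyhedral, and may assume that $\dim V\ge2$. Write $K=V^\perp+K_0$, where $K_0=K\cap\operatorname{span}V$ is pointed. Each extreme ray $\mathbb R_+p$ of $K_0$ gives a face $V^\perp+\mathbb R_+p\neq K$ of dimension at least two. By $(E_2)$, the corresponding sets $V\cap p^\perp$ are distinct facets of $V$ of the kind counted in Lemma 2.3(a). Hence $K_0$ has finitely many extreme rays, and $V$ is polyhedral. □

The Euclidean norm matters in this theorem. If all norms are allowed, only polyhedral cones remain, in analogy with [11].

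PROPOSITION 3.2. *If $V$ is proper and not polyhedral, there is a norm, with unit ball $W$, such that $\{x\mid x+W\subset V\}$ is not Motzkin decomposable.*

*Proof.* The cone $K$ has infinitely many extreme rays. By both parts of Lemma 2.3, we can choose extreme rays $F_k=\mathbb R_+z_k$, $|z_k|=1$, and unit vectors $e_k\perp z_k$ satisfying (2). The body $W$ in (3) is symmetric, and $a_k\pm\beta_ke_k\in W$ by (4).

If the set in question were Motzkin decomposable, Lemmas 2.1 and 2.2 with $f=-h_W$ would give a bounded sequence $\{x_k\}$ with $x_k+W\subset V$ and $\langle x_k+a_k,z_k\rangle=0$. Then $x_k+a_k\pm\beta_ke_k\in N_{F_k}$, which contradicts (2) for large $k$. □

## 4. Round Cones and Convex Envelopes

DEFINITION 4.1. A cone $S$ is *round* if $S=\mathbb R_+(Y+B)$ for a nonempty compact convex set $Y$ with $Y\cap B=\emptyset$.

A round cone is closed, and it is a union of circular cones whose apertures are bounded away from zero. Its polar is $\{u\mid h_Y(u)+|u|\le0\}$.

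THEOREM 4.1. *Let $V\subset\mathbb R^n$, $n\ge2$, be a proper cone whose polar has finitely many facets, possibly none. Then $V$ is erosion stable if and only if*
$$V=P+S,$$
*where $P$ is a polyhedral cone and $S$ is a round cone. The assumption on facets holds whenever $V$ is semialgebraic.*

*Proof.* Let $V$ be erosion stable, and take $Y$ and $q$ from (7). We have $Y\cap B=\emptyset$, since otherwise $V$ would contain a half-space. Let $S=\mathbb R_+(Y+B)$, and let $P$ be generated by the outer normals of the facets of $K$, with $P=\{0\}$ if there are none. Then $K\subset P^\circ\cap S^\circ$.

Suppose that $u\in(P^\circ\cap S^\circ)\setminus K$. The segment from an interior point of $K$ to $u$ meets $\partial K$ at a point $z$ with $q(z)<0$ and $z\in\operatorname{int}P^\circ$. By Lemma 3.1, the boundary of $K$ near $z$ is covered by finitely many faces other than $K$, all containing $z$. One of them must be a facet, which contradicts $z\in\operatorname{int}P^\circ$. Thus $K=P^\circ\cap S^\circ$ and $V=\operatorname{cl}(P+S)$. The sum is closed because $P\cap(-S)=\{0\}$.

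Conversely, let $V=P+S$ with $S=\mathbb R_+(Y+B)$, and put $q=h_Y+|\cdot|$. Then $K=P^\circ\cap\{q\le0\}$. Let $F\ne K$ be a nonzero face and $z\in\operatorname{ri}F$ a unit vector.

If $q(z)=0$, then $F$ is a ray by the argument following (7). A maximizer $y\in Y$ of $\langle z,\cdot\rangle$ is then as required in $(E_1)$, with a bound independent of $z$.

If $q(z)<0$, then $K$ and $P^\circ$ coincide near $z$. So $\operatorname{span}F$ and $N_F$ are the span and the normal cone of a face of the polyhedral cone $P^\circ$. Hence there are only finitely many such $F$, and each $N_F$ spans $F^\perp$. This proves $(E_2)$. If such an $F$ is a ray, then $N_F$ is a facet of $V$. Near a point $v\in\operatorname{ri}N_F$, the cone $V$ coincides with $\{\langle z,\cdot\rangle\le0\}$, so $y=tv-z$ satisfies $y+B\subset V$ for large $t$. This proves $(E_1)$ for the finitely many remaining rays, and Theorem 3.1 applies.

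Finally, the facets of $K$ are countable, since their relative interiors are disjoint open subsets of $\partial K$. If $V$ is semialgebraic, their unit normals form a countable semialgebraic set, which is finite. □

Recall that $\phi$ is *semiconvex* if $\phi+\lambda|\cdot|^2$ is convex for some $\lambda$, and *strongly convex* if this holds for some $\lambda<0$. The convex envelope of a continuous function on a compact convex set is the supremum of its affine minorants.

COROLLARY 4.1. *Let $Q\subset\mathbb R^m$, $m\geq1$, be a compact convex set with interior points, and let $V$ be the polar of $K=\mathbb R_+(\{1\}\times Q)$. The following are equivalent:*

(a) *every Lipschitz semiconvex function on $Q$ has a Lipschitz convex envelope on $Q$;*

(b) *$V$ satisfies $(E_1)$ and $(E_2)$.*

*If $Q$ has finitely many facets, in particular if it is semialgebraic, these are also equivalent to:*

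(c) *$Q=\{y\in\Delta\mid\gamma(y)\le0\}$, where $\Delta$ is a polytope and $\gamma$ is Lipschitz and strongly convex on $\Delta$.*

*Proof.* The function $\nu(y)=\sqrt{1+|y|^2}$ has a bounded Hessian and is strongly convex on bounded convex sets. A Lipschitz convex function on a convex body is the supremum of a bounded family of affine functions. Hence the Lipschitz semiconvex functions on $Q$ are exactly the functions
$$\phi=h_U(1,\cdot)-\rho\nu,$$
with $U\subset\mathbb R^{m+1}$ nonempty, compact and convex, and $\rho>0$.

By (1), the set $D=(U+V)_\rho$ consists of the coefficient vectors of the affine minorants of $\phi$. So the convex envelope of $\phi$ is $h_D(1,\cdot)$. By homogeneity, it is Lipschitz on $Q$ exactly when $h_D$ is Lipschitz on $K$. Lemma 2.1 and Theorem 3.1 give the equivalence of (a) and (b).

If $V=P+S$, then (c) holds with $\gamma=h_Y(1,\cdot)+\nu$, and with $\Delta$ the intersection of $\{y\mid(1,y)\in P^\circ\}$ and a cube containing $Q$.

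Conversely, assume (c). For large $\lambda$, the function $\lambda\gamma-\nu$ is Lipschitz and convex on $\Delta$, so it equals $h_Y(1,\cdot)$ there for some compact convex $Y$. Hence
$$K=\mathbb R_+(\{1\}\times\Delta)\cap\{h_Y+|\cdot|\le0\}.$$
Since $K$ is solid, $Y\cap B=\emptyset$. Taking polars gives $V=P+S$ as before. Theorem 4.1 completes the proof. □

## 5. Zero Duality Gap

Let $C\ne\mathbb R^n$ be a nonempty closed convex set whose recession cone $V$ is solid, but not necessarily pointed. Put
$$X_0=\mathbb R^n\setminus\operatorname{int}C,\qquad B(X_0,\rho)=\{x\mid\operatorname{dist}(x,X_0)<\rho\}=\mathbb R^n\setminus C_\rho.$$
A *constraint function* is a concave function $\psi:\mathbb R^n\to\mathbb R$ with $X_0=\{\psi\le0\}$. For a continuous objective $f_0$, a nonempty multiplier set $\mathcal R$ and a Lagrangian $L:\mathbb R^n\times\mathcal R\to\mathbb R$, let
$$M_P=\inf_{x\in X_0}f_0(x),\qquad M_D=\sup_{d\in\mathcal R}\inf_{x\in\mathbb R^n}L(x,d).$$
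As in [15], we assume that $M_P>0$. The following are the hypotheses of [15], with uniform neighborhoods in place of arbitrary open sets:

$(H_1)$ $f_0$ is uniformly continuous on some $B(X_0,\rho)$;

$(H_2)$ $L(x,d)=f_0(x)$ on $X_0\times\mathcal R$;

$(H_3)$ for every $\epsilon>0$ there is $\rho>0$ with $L(x,d)\ge f_0(x)-\epsilon$ on $B(X_0,\rho)\times\mathcal R$;

$(H_4)$ for every $\lambda>0$ there is $d\in\mathcal R$ with $L(\cdot,d)\ge\lambda\psi$ outside $X_0$.

The set $C$ is called *hyperbolic* if $C\subset V+rB$ for some $r>0$ (see [1, 4]). Every Motzkin decomposable set is hyperbolic. The next theorem therefore recovers the conclusion of [15, Corollary 3.2] in this setting, whether or not $V$ is erosion stable.

THEOREM 5.1. *For $C$ as above, the following are equivalent:*

(a) *$C$ is hyperbolic;*

(b) *for every constraint function $\psi$ there is $\alpha>0$ with $\psi(x)\ge\alpha\min\{1,\operatorname{dist}(x,X_0)\}$ on $C$;*

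(c) *$M_P=M_D$ for every constraint function $\psi$ and all $f_0$, $L$ satisfying $(H_1)$–$(H_4)$.*

*Proof.* We may assume that $0\in\operatorname{int}C$.

Assume (a). Let $x\in\operatorname{int}C$ and $\rho=\operatorname{dist}(x,X_0)$. Since $x\in V+rB$, we have $(1+\rho/r)x\in x+\rho B+V\subset C$. As $\psi$ is concave and nonnegative on $C$,
$$\psi(x)\ge\frac{\rho}{r+\rho}\,\psi(0).$$
This gives (b).

Assume (b). We argue as in [15, Theorem 3.1]. By $(H_2)$, $M_D\le M_P$. Given $\epsilon>0$, $(H_1)$ and $(H_3)$ provide $\rho>0$ with $L\ge M_P-2\epsilon$ on $B(X_0,\rho)\times\mathcal R$. By (b) and $(H_4)$, some $d$ satisfies $L(\cdot,d)\ge M_P$ on $C_\rho$. Thus $M_D\ge M_P-2\epsilon$, and (c) follows.

Assume (c). Let $j_C$ be the gauge of $C$, and take
$$\psi=1-j_C,\qquad f_0=1-\min\{1,\operatorname{dist}(\cdot,X_0)\},\qquad L(\cdot,d)=f_0+d\max\{\psi,0\},\quad d>0.$$
These satisfy $(H_1)$–$(H_4)$, with $M_P=1$. Hence $L(\cdot,d)\ge1/2$ for some $d$. Since $f_0=0$ on $C_1$, we obtain $C_1\subset\theta C$ for some $\theta\in(0,1)$.

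Choose $v$ with $v+B\subset V$. Then $C+v\subset C_1\subset\theta C$, so $(1-\theta)h_C(u)\le|v||u|$ wherever $h_C(u)$ is finite. By lower semicontinuity this holds on the closure of the domain of $h_C$, which is $V^\circ$. Thus $C\subset V+rB$ with $r=|v|/(1-\theta)$. □

REMARK. Arbitrary open neighborhoods do not suffice in $(H_3)$, even for a half-plane. In $\mathbb R^2$, let $\psi=x_2$, $f_0=1$ and
$$L(x,d)=\max\{0,1-|x_1|x_2^+\}+dx_2^+,\qquad d>0,$$
where $x_2^+=\max\{x_2,0\}$. Then $(H_1)$, $(H_2)$ and $(H_4)$ hold, and $L\ge f_0-\epsilon$ on the open set $\{|x_1|x_2^+<\epsilon\}\supset X_0$. Nevertheless $M_P=1$ and $M_D=0$.

## 6. Examples

1). *The $p$-order cones.* Let $V=\{(t,x)\in\mathbb R\times\mathbb R^m\mid t\ge\|x\|_p\}$, $m\ge2$. Then $V$ is erosion stable exactly when $p=1$ or $2\le p\le\infty$.

For $p=1,\infty$ the cone is polyhedral. For $2\le p<\infty$, the conjugate exponent satisfies $1<p'\le2$, so $\|\cdot\|_{p'}^2-1$ is strongly convex. Corollary 4.1 then applies to the unit ball of $\|\cdot\|_{p'}$, which is a base of $K$.

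Let $1<p<2$, and let $e_1,e_2$ be coordinate vectors of $\mathbb R^m$. The vector $u=(-1,e_1)/\sqrt2$ spans an extreme ray of $K$. A ball of radius $\rho$ in $V$ tangent to $u^\perp$ would touch it at some point $(t,te_1)$, $t\ge0$. It would contain the points
$$(t+a,\ (t-a)e_1+se_2),\qquad a=\frac{s^2}{\rho\sqrt2},\quad |s|\le\rho.$$
This would force $|s|^p\le(t+a)^p-|t-a|^p=O(s^2)$, which is false for small $s\neq0$. By Lemma 2.2, the function $-\langle u,\cdot\rangle$ therefore has the infimum $\rho$ on $V_\rho$ and does not attain it. So no $V_\rho$ is Motzkin decomposable, and equation (7) of [15] fails already in $\mathbb R^3$.

2). *Property (A).* Equation (7) of [15] is used there to derive property (A) of $\psi$. This property implies that $\psi$ attains its infimum on $C_\rho$ for small $\rho$. With $1<p<2$ and $V$, $u$ as in 1), let
$$\psi(\xi)=\min\Big\{-\langle u,\xi\rangle,\ \ 2\min_{w\in K,\,|w|=1}\big(-\langle w,\xi\rangle\big)\Big\}.$$
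This is a constraint function for $C=V$, and $\{\psi\ge0\}=V$. On every $V_\rho$ it has the unattained infimum $\rho$. Thus property (A) fails as well, although Theorem 5.1 gives a zero duality gap.

3). *Semidefinite cones.* Let $V$ be the cone of positive semidefinite matrices of order $m\ge3$. Let $F$ consist of the negative semidefinite matrices supported on the leading $2\times2$ block. The matrices in $N_F$ are supported on the complementary diagonal block, so they do not span $F^\perp$. Hence $(E_2)$ fails, and $V$ is not erosion stable.

4). *Products.* A product $V'\times V''$ of nonzero proper cones is erosion stable only if both factors are polyhedral. Indeed, apply $(E_2)$ to the faces $\mathbb R_+p\times(V'')^\circ$, where $p$ spans an extreme ray of $(V')^\circ$. Lemma 2.3(a) shows that there are finitely many such rays, and the same argument applies to $V''$. In particular, a second-order cone of dimension at least three loses erosion stability when it is multiplied by $\mathbb R_+$.

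5). *Convex envelopes.* By Corollary 4.1, every Lipschitz semiconvex function on a half-ball has a Lipschitz convex envelope. This fails on the cylinder $\{y_1^2+y_2^2\le1,\ |y_3|\le1\}$. There the envelope of $y_2y_3$ vanishes at $(1,0,0)$, but is at most $-|\sin\theta|$ at $(\cos\theta,0,0)$.

6). *Infinitely many facets.* Let $Q$ be the closed convex hull of the points $(\cos(1/k),\sin(1/k))$, $k\ge1$, and define $V\subset\mathbb R^3$ as in Corollary 4.1. The single point $y=(-\sqrt2,0,0)$ gives $(E_1)$. Condition $(E_2)$ holds because $F^\perp$ is a line for every face concerned. So $V$ is erosion stable. It is not of the form $P+S$, since the proof of Theorem 4.1 shows that the polar of such a cone has finitely many facets. Thus the assumption on facets cannot be omitted from Theorem 4.1.

## References

1. Bair, J. (1983), Liens entre le cône d'ouverture interne et l'internat du cône asymptotique d'un convexe, *Bulletin de la Société Mathématique de Belgique, Série B* 35, 177–187.
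2. Bucicovschi, O. and Lebl, J. (2013), On the continuity and regularity of convex extensions, *Journal of Convex Analysis* 20, 1113–1126.
3. De Philippis, G. and Figalli, A. (2015), Optimal regularity of the convex envelope, *Transactions of the American Mathematical Society* 367, 4407–4422.
4. Dörfler, D. and Löhne, A. (2024), Convex sets approximable as the sum of a compact set and a cone, arXiv:2401.09026.
5. Goberna, M. A., González, E., Martínez-Legaz, J. E. and Todorov, M. I. (2010), Motzkin decomposition of closed convex sets, *Journal of Mathematical Analysis and Applications* 364, 209–221.
6. Goberna, M. A., Martínez-Legaz, J. E. and Todorov, M. I. (2010), On Motzkin decomposable sets and functions, *Journal of Mathematical Analysis and Applications* 372, 525–537.
7. Hartman, P. (1966), On the bounded slope condition, *Pacific Journal of Mathematics* 18, 495–511.
8. Hoffman, A. J. (1952), On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* 49, 263–265.
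9. Holevo, A. S. and Shirokov, M. E. (2026), On supporting affine functionals for Entanglement of Formation, arXiv:2608.27363.
10. John, F. (1948), Extremum problems with inequalities as subsidiary conditions. In: *Studies and Essays Presented to R. Courant on his 60th Birthday*, Interscience, New York, 187–204.
11. Laraki, R. (2004), On the regularity of the convexification operator on a compact set, *Journal of Convex Analysis* 11, 209–234.
12. Martínez-Legaz, J. E., Noll, D. and Sosa, W. (2018), Non-polyhedral extensions of the Frank-and-Wolfe theorem, arXiv:1805.03451.
13. Moldovan, B. D. and Pintea, C. (2025), Conditions for the preservation of Motzkin decomposability and the Pareto bordered property under addition, *Journal of Convex Analysis* 32, 1145–1157.
14. Rockafellar, R. T. (1970), *Convex Analysis*, Princeton University Press, Princeton, NJ.
15. Wang, C. Y., Yang, X. Q. and Yang, X. M. (2003), Nonlinear Lagrange duality theorems and penalty function methods in continuous optimization, *Journal of Global Optimization* 27, 473–484.
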